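# The Sharpe Ratio Determines the Size of Regression Based Tests on Risk Premia in Term Structure Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far weak and unspanned factors can distort regression based inference on the matrix of time-varying risk prices in dynamic affine term structure models. With $N$ returns, $K$ factors and a per period Sharpe ratio of at most $S$, the least favorable limiting distribution of the absolute three-step $t$-statistic with Fama–MacBeth type standard errors, over all loading matrices, is that of $|N(0,1)+S\chi_{N-K+1}|$. We obtain corresponding sharp formulas for rows, columns and blocks of the risk price matrix. We also obtain them for a least squares version of the subset factor Anderson–Rubin test of Kleibergen and Kong (2023), which needs no Kronecker covariance structure. The formulas follow from a new inequality for Gaussian matrices. The resulting confidence sets for elements and rows are bounded. Their diameter has the smallest possible order at every loading matrix, even compared with procedures that know the loadings. Some restriction on risk prices is necessary: without one, a single unspanned factor leaves every valid test, on any row, with power at most its size. A finite sample version of the bound holds for arbitrarily persistent factors.

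## 1 Introduction

In a Gaussian dynamic affine term structure model, a $K\times K$ matrix $\Lambda$ governs the time variation in bond risk premia. Its rows show which risks carry a time-varying price, and its columns show which factors move these prices. Adrian et al. (2013) estimate $\Lambda$ by three regressions in the manner of Fama and MacBeth (1973). They allow for unspanned factors, whose loadings are zero, provided that the researcher knows which factors these are.

Small loadings invalidate the usual distribution theory for such estimators (Kan and Zhang (1999), Kleibergen (2009)). Kleibergen and Kong (2023) document small loadings in bond data and seek inference on $\Lambda$ that does not require a list of the unspanned factors. They extend the subset Anderson–Rubin test of Guggenberger et al. (2012) to a row of $\Lambda$, under a Kronecker product covariance assumption.

We show that informative inference of this kind is impossible when risk prices are unrestricted, and that it follows from a bound $S$ on the Sharpe ratio. There are three main findings.

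1. If $\Lambda$ is unrestricted and one factor is unspanned, no valid test on any row of $\Lambda$ has power above its size. This includes the rows of strong factors.
2. Under the bound, the asymptotic size of regression based tests, taken over all loading matrices, has a closed form. Apart from the critical value, it depends only on $S$, on $N-K$ and on the dimensions of the hypothesis. Changing the critical value therefore makes these tests identification robust.
3. The resulting confidence sets for elements and rows attain the optimal rate at every loading matrix. For spanned factors this rate is $T^{-1/2}$, although the procedure is not told which factors are spanned.

The second finding is the central one. Its proof rests on a stochastic ordering for the part of a Gaussian noise matrix that remains after projecting on the noisy matrix itself.

Several ideas have precedents. Shanken (1992) shows that the squared Sharpe ratio governs the errors-in-variables correction when all factors are strong. Cochrane and Saá-Requejo (2000) bound the Sharpe ratio to price claims, and Duffee (2010) does so to discipline term structure estimates. Cox (2020) combines parameter bounds with weak identification. Critical values that allow for a bounded bias appear in Donoho (1994) and Armstrong and Kolesár (2018).

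The closest size results concern instrumental variables. Stock and Yogo (2005) simulate the worst case over endogeneity for given instrument strength. Lee et al. (2022) and Angrist and Kolesár (2024) take the worst case over instrument strength for bounded endogeneity. They do so numerically, for one regressor and one instrument. Kasenally et al. (2026) observe that in two-sample designs the distortion depends on the structural coefficient. Our results are analytical and allow a matrix of parameters, any number of weak nuisance factors, overidentification and generated regressors. Anatolyev and Mikusheva (2022) obtain consistency under weak factors by letting $N$ grow, whereas we keep $N$ fixed.

Section 2 sets out the model. Section 3 contains the impossibility result. Section 4 derives the size of the tests, and Section 5 the optimality of the confidence sets. Section 6 treats persistent factors, and Section 7 concludes. Proofs are in the Appendix.

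For a matrix $x$ of full column rank we write $x^+=(x'x)^{-1}x'$, $P_x=xx^+$ and $M_x=I-P_x$, with $M_x=I$ if $x$ has no columns. The norm $\|\cdot\|$ is the Frobenius norm, and matrix square roots are symmetric. A standard normal matrix has independent $N(0,1)$ entries. We write $Y\prec Y'$ if $\Pr(Y>c)\le\Pr(Y'>c)$ for all $c$. The variable $\chi^2_r(\nu)$ is noncentral chi-squared, conditionally on $\nu$ when $\nu$ is random. The variables $\chi^2_{n,1},\chi^2_{n,2},\ldots$ are independent central $\chi^2_n$, and $\chi_n=(\chi^2_n)^{1/2}$.

## 2 The model and the three-step estimator

The $K$ factors $X_t$ follow a vector autoregression. The pricing kernel is exponential affine with price of risk $\lambda_t=\Sigma_v^{-1/2}(\lambda_0+\Lambda X_t)$. Adrian et al. (2013) show that the $N$ log excess returns $R_t$ then satisfy the second of the equations

$$
X_t=\mu+\Phi X_{t-1}+v_t,\qquad R_t=\kappa+\beta(\Lambda X_{t-1}+v_t)+e_t,\qquad t=1,\ldots,T. \tag{1}
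$$

The intercept $\kappa$ collects $\beta\lambda_0$ and the convexity terms. Like Kleibergen and Kong (2023), we remove it by demeaning and study $\Lambda$, which is their $\Lambda_1$.

**Assumption 2.1.**

*(a) $N\ge K$, and the $e_t$ are i.i.d. $N(0,\Sigma_e)$ with $\Sigma_e$ nonsingular, independent of the factors.*

*(b) The $v_t$ are i.i.d. $N(0,\Sigma_v)$ and $X_t$ is stationary. For fixed constants $\bar C>1$ and $\bar\rho\in(0,1)$, the eigenvalues of $\Sigma_v$ and $\Sigma_e$ lie in $[1/\bar C,\bar C]$, $\|\beta\|\le\bar C$, and $\|\Phi^j\|\le\bar C\bar\rho^{\,j}$ for $j\ge1$.*

No lower bound is placed on the singular values of $\beta$. With $Q=\operatorname{var}(X_t)$, define

$$
\mathrm{SR}^2=E\|\lambda_t-E\lambda_t\|^2=\|\Sigma_v^{-1/2}\Lambda Q^{1/2}\|^2 .
$$

The length $\|\lambda_t\|$ is the conditional standard deviation of the log pricing kernel. It is also the largest conditional Sharpe ratio that the kernel permits for jointly normal, convexity adjusted log returns. Since $\mathrm{SR}^2\le E\|\lambda_t\|^2$, a bound on the mean squared Sharpe ratio bounds SR.

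We write $\vartheta$ for the collection of all parameters. The set $\mathcal P(S)$ contains those $\vartheta$ that satisfy Assumption 2.1 and $\mathrm{SR}\le S$. In $\mathcal P(\infty)$ the matrix $\Lambda$ is unrestricted.

The estimator has three steps:

1. Regress $X_t$ on $(1,X_{t-1})$ to obtain $\hat\Phi$, the residuals $\hat v_t$ and their covariance matrix $\hat\Sigma_v$.
2. Regress $R_t$ on $(1,X_{t-1},\hat v_t)$ to obtain the slope matrices $\hat d$ and $\hat\beta$ and the residual covariance matrix $\hat\Sigma_e$.
3. Compute $\hat\Lambda=(\hat\beta'\Upsilon\hat\beta)^{-1}\hat\beta'\Upsilon\hat d$, with $\Upsilon=I_N$ (OLS) or $\Upsilon=\hat\Sigma_e^{-1}$ (GLS).

All sample covariances have divisor $T$, and $\hat Q$ is that of $X_{t-1}$. Put

$$
\Omega=\Sigma_e+\beta\Sigma_v\beta',\qquad \hat\Omega=\hat\Sigma_e+\hat\beta\hat\Sigma_v\hat\beta',\qquad \tilde\Lambda=\Lambda+\hat\Phi-\Phi .
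$$

In step 2 the true slopes are $\beta\tilde\Lambda$ and $\beta$, and the two blocks of regressors are orthogonal. Given the factors, $\hat d$, $\hat\beta$ and $\hat\Sigma_e$ are therefore independent, with

$$
\sqrt T\operatorname{vec}(\hat d-\beta\tilde\Lambda)\sim N(0,\hat Q^{-1}\otimes\Sigma_e),\qquad \sqrt T\operatorname{vec}(\hat\beta-\beta)\sim N(0,\hat\Sigma_v^{-1}\otimes\Sigma_e). \tag{2}
$$

Moreover, $T\hat\Sigma_e$ is Wishart with scale $\Sigma_e$ and $T_0=T-2K-1$ degrees of freedom.

After adding the sampling error in $\hat\Phi$, the asymptotic covariance matrix of $\operatorname{vec}(\hat d,\hat\beta)$ is

$$
\operatorname{diag}\big(Q^{-1}\otimes\Omega,\ \Sigma_v^{-1}\otimes\Sigma_e\big). \tag{3}
$$

Assumption 5.1 of Kleibergen and Kong (2023) requires (3) to be the Kronecker product of a $2K\times2K$ and an $N\times N$ matrix. That needs $\Omega$ to be proportional to $\Sigma_e$, which for $N>K$ forces $\beta=0$. The assumption thus fails in an overidentified model as soon as one factor is strong. We work with (3) as it stands.

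## 3 Robust testing with unrestricted risk prices

We consider hypotheses

$$
H_0:\ A'\Lambda B=\Theta,
$$

where $A:K\times k$ and $B:K\times q$ have full column rank. A single element has $k=q=1$. A row has $k=1$ and $q=K$, and a column has $k=K$ and $q=1$.

**Proposition 3.1.** *Fix $T$ and let $k=1$. Suppose that a test rejects with probability at most $\alpha$ at every point of $\mathcal P(\infty)$ that satisfies $H_0$. Then it rejects with probability at most $\alpha$ at every point of $\mathcal P(\infty)$ with $\operatorname{rank}(\beta)<K$, whether or not $H_0$ holds there.*

*Proof.* See Appendix.

The argument follows Gleser and Hwang (1987) and Dufour (1997). Kleibergen (2021) and Londschien and Bühlmann (2024) show that subset Anderson–Rubin confidence sets for different coefficients become unbounded together. Proposition 3.1 shows that no other valid test avoids this loss of information. Adding one unspanned macro factor removes all power for the risk price of the level factor, at any sample size.

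The parameter values responsible combine a vanishing loading with a diverging Sharpe ratio. They lie outside $\mathcal P(S)$ for every finite $S$.

## 4 The size of regression based tests

### 4.1 Test statistics

Let the columns of $A_\perp$ span the orthogonal complement of $A$, and put

$$
n=N-K+k,\qquad \hat J=(B'\hat Q^{-1}B)^{-1/2},\qquad f(\Theta)=\hat dB-\hat\beta A(A'A)^{-1}\Theta .
$$

Let the columns of $W$ be linearly independent portfolios with no estimated exposure to the untested factors, so that $W'\hat\beta A_\perp=0$. Define

$$
\mathcal T(W)=T\,\big\|(W'\hat\Omega W)^{-1/2}\,W'f(\Theta)\hat J\,\big\|^2 . \tag{4}
$$

We use two choices of $W$.

**The Wald statistic** takes $W=\Upsilon\hat\beta(\hat\beta'\Upsilon\hat\beta)^{-1}A$, so that $W'f(\Theta)=A'\hat\Lambda B-\Theta$. It tests $r=kq$ restrictions. Its standard errors are those from regressing the mimicking portfolio returns $W'R_t$ on $(1,X_{t-1})$, the analogue of Fama–MacBeth standard errors. Adding the correction of Shanken (1992), as Adrian et al. (2013) do, can only lower the statistic. All upper bounds below therefore apply to the corrected statistic as well.

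**The least squares factor Anderson–Rubin (LFAR) statistic** takes for $W$ a basis of all portfolios with $W'\hat\beta A_\perp=0$. It tests $r=nq$ restrictions and equals

$$
\mathrm{LFAR}(\Theta)=\min_\Gamma\ T\,\big\|\hat\Omega^{-1/2}\big(f(\Theta)-\hat\beta A_\perp\Gamma\big)\hat J\big\|^2 .
$$

For a row, $r=K(N-K+1)$, as for the subset statistic of Kleibergen and Kong (2023). When $N>K$ we also allow $k=0$, with $f=\hat dB$ and $A_\perp=I_K$. This gives a specification test.

### 4.2 The bounding distribution

Under $H_0$,

$$
W'f(\Theta)=W'(\hat d-\beta\Lambda)B-W'(\hat\beta-\beta)\Lambda B .
$$

The first term is asymptotically normal given $W$. The second term causes the distortion, because $W$ depends on $\hat\beta$. Its scale is set by

$$
L=\Sigma_v^{-1/2}\Lambda BJ,\qquad J=(B'Q^{-1}B)^{-1/2}.
$$

Since $Q^{-1/2}BJ$ has orthonormal columns, the singular values $s_1,\ldots,s_q$ of $L$ satisfy $\sum_js_j^2\le\mathrm{SR}^2$. The following inequality controls the second term for all admissible portfolios at once.

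**Proposition 4.1.** *Let $Z=(Z_1,Z_2)$ be an $N\times K$ standard normal matrix, where $Z_2$ has $m$ columns, $0\le m\le K$ and $m<N$. For every $N\times m$ matrix $\mathcal B$ and every matrix $L$ with $K$ rows and singular values $s_j$,*

$$
\big\|M_{\mathcal B+Z_2}\,ZL\big\|^2\ \prec\ \sum_j s_j^2\,\chi^2_{N-m,\,j}.
$$

*Proof.* See Appendix.

The right-hand side is the exact distribution for a projection that is independent of $Z$. Here the projection is built from $Z$ itself. The proof moves $\mathcal B$ to infinity along a path that depends on $L$, and shows that the left-hand side increases stochastically along that path.

For independent $\xi\sim N(0,1)$, $\chi_n$ and $\chi^2_{r-1}$, define

$$
\pi_{r,n}(c;S)=\Pr\big[(\xi+S\chi_n)^2+\chi^2_{r-1}>c\big]=\Pr\big[\chi^2_r(S^2\chi^2_n)>c\big].
$$

Our main result is the following.

**Proposition 4.2.** *Let $S<\infty$ and $c>0$. Let $\mathcal T$ be the Wald statistic, with OLS or GLS weights, or the LFAR statistic, evaluated at $\Theta=A'\Lambda B$.*

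*(a) With $s_j$ the singular values of $L$,*

$$
\limsup_{T\to\infty}\ \sup_{\vartheta\in\mathcal P(S)}\Big\{\Pr\nolimits_\vartheta(\mathcal T>c)-\Pr\Big[\chi^2_r\Big(\sum_{j=1}^q s_j^2\chi^2_{n,j}\Big)>c\Big]\Big\}\le0 .
$$

*(b) Suppose that $q=1$, or that*

$$
c\ \ge\ r+2+(n+2)S^2(1+S^2). \tag{5}
$$

*Then*

$$
\lim_{T\to\infty}\ \sup_{\vartheta\in\mathcal P(S)}\Pr\nolimits_\vartheta(\mathcal T>c)=\pi_{r,n}(c;S).
$$

*If $k<K$, the limit is unchanged when the supremum is restricted to $A'\Lambda B=0$.*

*(c) Part (a) and the upper bound in (b) also hold for the Wald statistic of any $r\le kq$ linearly independent linear restrictions on $A'\Lambda B$, formed with the covariance estimate $T^{-1}\hat J^{-2}\otimes W'\hat\Omega W$.*

*Proof.* See Appendix.

For a single element, the least favorable distribution of $|t|$ is that of $|\xi+S\chi_{N-K+1}|$. The last statement in (b) shows that the bound cannot be improved for the hypothesis that one factor in a multi-factor model has a constant price of risk. The distortion then comes entirely from the other factors. Part (c) covers arbitrary patterns of zero restrictions.

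The proof uses normality of $v_t$ and $e_t$ only to obtain a uniform central limit theorem with covariance (3) and consistency of the covariance estimators. The upper bounds extend to any class of distributions with these properties.

### 4.3 Critical values

When (b) applies, the solution $c$ of $\pi_{r,n}(c;S)=\alpha$ gives a test with asymptotic size exactly $\alpha$. Otherwise, maximizing the bound in (a) over $\sum_js_j^2\le S^2$ gives a valid critical value. Two simpler rules are also available.

**Corollary 4.1.** *Over $\mathcal P(S)$:*

*(a) The LFAR test whose critical value is $1+S^2$ times the $1-\alpha$ quantile of $\chi^2_{nq}$ has asymptotic size at most $\alpha$.*

*(b) If $(N-K+1)S^2\le2/3$, the two-sided $t$-test on an element of $\Lambda$ with critical value $1.96\sqrt{1+(N-K+1)S^2}$ has asymptotic size at most 5%.*

*Proof.* See Appendix.

For LFAR, Shanken's factor $1+S^2$ thus protects against every configuration of weak factors. For the $t$-test it is replaced by $1+(N-K+1)S^2$.

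Table 1 gives the size of the tests with unadjusted critical values. It uses the dimensions of Table 1 in Kleibergen and Kong (2023). A monthly $S$ of 0.3 corresponds to an annualized value of about one.

| Test | $r$ | $n$ | $S=0.1$ | $S=0.2$ | $S=0.3$ | $S=0.5$ |
|---|---|---|---|---|---|---|
| Wald, element | 1 | 7 | 5.8 | 8.3 | 12.5 | 26.0 |
| Wald, row | 5 | 7 | 5.3 | 6.3 | 8.0 | 14.5 |
| Wald, column | 5 | 11 | 5.5 | 7.0 | 9.9 | 20.8 |
| LFAR, row | 35 | 7 | 5.1 | 5.4 | 5.9 | 7.9 |

**Table 1**: Asymptotic size in percent, over all $\beta$, of tests that use the 5% critical value of $\chi^2_r$, for $N=11$ and $K=5$. The entries are computed from $\pi_{r,n}(c;S)=\sum_{j\ge0}\frac{\Gamma(n/2+j)}{\Gamma(n/2)\,j!}\rho^j(1-\rho)^{n/2}\Pr(\chi^2_{r+2j}>c)$, with $\rho=S^2/(1+S^2)$. Proposition 4.2(b) applies to every entry.

## 5 Confidence sets for risk premia

Let $k=1$ and write $A=a$. Inverting the Wald test gives a bounded interval for an element and a bounded ellipsoid for a row. Their diameter is governed by

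$$
\ell_T(\beta)=\big[a'(T\beta'\beta+I_K)^{-1}a\big]^{1/2}.
$$

**Proposition 5.1.**

*(a) For any fixed critical value, the diameters of the Wald and LFAR confidence sets for $a'\Lambda B$ are $O_p(\ell_T(\beta))$, uniformly over $\mathcal P(\infty)$.*

*(b) Let $0\le S'<S$ and $\varepsilon>0$. There is a $\delta>0$ such that the following holds for all $T$ and all $\vartheta\in\mathcal P(S')$. Suppose that a confidence set for $a'\Lambda B$ has coverage at least $1-\alpha$ at all points of $\mathcal P(S)$ that agree with $\vartheta$ except possibly in $(\Lambda,\kappa)$. Then its diameter satisfies*

$$
\Pr\nolimits_\vartheta\big(\text{diameter}\ge\delta\,\ell_T(\beta)\big)\ge1-2\alpha-\varepsilon .
$$

*Proof.* See Appendix.

The competitor in (b) may use the true $\beta$, $\Phi$, $\Sigma_v$ and $\Sigma_e$. Knowledge of the unspanned factors, or even of all the loadings, therefore cannot improve the rate.

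Consider the setting of Kleibergen and Kong (2023), where $\beta=(\beta_s,\beta_u)$ with $\beta_s$ fixed and of full column rank and $\beta_u=O(T^{-1/2})$. Any $g=(g_s',g_u')'$ then satisfies $\|g_s\|\le C(\|\beta g\|+T^{-1/2}\|g\|)$ for a constant $C$. Since

$$
\ell_T(\beta)=\max\{a'g:\ T\|\beta g\|^2+\|g\|^2\le1\},
$$

we have $\ell_T(\beta)=O(T^{-1/2})$ for every spanned factor. When $\beta_u=0$, these are rows on which no test that is valid over $\mathcal P(\infty)$ has any power.

## 6 Persistent factors

Yield factors have roots near one, so Assumption 2.1(b) may be a poor approximation. Proposition 4.1 is not asymptotic, and it gives an exact bound conditional on the path of the factors. The bound concerns $\tilde\Lambda$, the counterpart of the ex post risk premium of Shanken (1992). Equivalently, it concerns the risk neutral feedback matrix $\Phi-\Lambda=\hat\Phi-\tilde\Lambda$.

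Let $\tilde s_j$ be the singular values of $\tilde L=\hat\Sigma_v^{-1/2}\tilde\Lambda B\hat J$. Let $\tilde S=\|\hat\Sigma_v^{-1/2}\tilde\Lambda\hat Q^{1/2}\|$ be the ex post Sharpe ratio, so that $\sum_j\tilde s_j^2\le\tilde S^2$.

**Proposition 6.1.** *Let (1) and Assumption 2.1(a) hold, with no restriction on $\Phi$, $\beta$ or the distribution of the factors. Suppose that $T_0\ge1$ and that the regressors in step 2 have full rank. Let $k=1$, use OLS weights, and put $w=\hat\beta(\hat\beta'\hat\beta)^{-1}a$. Then, conditionally on the factors,*

$$
\frac{\|a'(\hat\Lambda-\tilde\Lambda)B\hat J\|^2}{w'\hat\Sigma_ew}\ \prec\ \frac{\chi^2_q\big(\sum_j\tilde s_j^2\chi^2_{N-K+1,\,j}\big)}{\chi^2_{T_0}},
$$

*where the numerator and denominator on the right are independent.*

*Proof.* See Appendix.

This separates the problem of weak factors from that of persistence. Consider an element $a'\Lambda b$. Let $c_\alpha$ be the $1-\alpha$ quantile of $|\xi+S\chi_{N-K+1}|/\chi_{T_0}$. Let $\mathcal I$ be any confidence set for $a'\Phi b$ computed from the factors alone, such as a uniformly valid set of Holberg and Ditlevsen (2023). By Proposition 6.1, the set

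$$
\Big\{a'\hat\Lambda b+\phi-a'\hat\Phi b+u:\ \ \phi\in\mathcal I,\ \ |u|\le c_\alpha\big(w'\hat\Sigma_ew\cdot b'\hat Q^{-1}b\big)^{1/2}\Big\}
$$

covers $a'\Lambda b$ with probability at least $(1-\alpha)\Pr(a'\Phi b\in\mathcal I,\ \tilde S\le S)$. This holds for every $T$, $\beta$ and $\Phi$.

## 7 Conclusion

The distortion that weak and unspanned factors cause in regression based tests is an explicit function of the Sharpe ratio. With a bound on that ratio, the usual statistics with adjusted critical values give valid and rate optimal inference on elements and rows of $\Lambda$. With unrestricted risk prices, one unspanned factor makes informative inference on them impossible.

The results have limits. The bound $S$ cannot be learned from the data when a factor is unspanned, so it is useful to report the largest $S$ at which a rejection survives. We assume a correctly specified model with homoskedastic errors. We prove sharpness for the statistics in (4), but not for the Shanken corrected statistic or for the combined confidence set in Section 6.

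## A Appendix: Proofs

We use one fact repeatedly. Let $x=\mathcal B+Z$, where $Z$ is $N\times K$ standard normal and $N\ge K$. Row $j$ of $x^+$ has length $1/\delta_j$, where $\delta_j$ is the distance from column $j$ of $x$ to the span of the other columns. Given those columns, $\delta_j^2$ is noncentral chi-squared with $N-K+1$ degrees of freedom. Hence

$$
\|x^+\|=O_p(1)\ \text{ uniformly in }\mathcal B,\qquad\text{and}\qquad \sup_{\mathcal B}E\|x^+\|<\infty\ \text{ if }N>K. \tag{A.1}
$$

### A.1 Proof of Proposition 3.1

Write $A=a$, and take a parameter value with $\beta g=0$ for a unit vector $g$. Choose unit vectors $g_i\to g$ with $a'g_i\ne0$. Choose $h$ with $h'B=\Theta-a'\Lambda B$. Keeping the other parameters fixed, put

$$
\beta_i=\beta(I_K-g_ig_i'),\qquad \Lambda_i=\Lambda+\frac{g_ih'}{a'g_i}.
$$

These points lie in $\mathcal P(\infty)$ and satisfy $H_0$. Moreover, $\beta_i\to\beta$ and $\beta_i\Lambda_i=\beta_i\Lambda\to\beta\Lambda$.

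The distribution of the data depends on $(\beta,\Lambda)$ only through $(\beta,\beta\Lambda)$, and it is continuous in this pair in total variation. The rejection probability at $(\beta,\Lambda)$ is thus a limit of null rejection probabilities. $\square$

### A.2 Proof of Proposition 4.1

Steps 1 to 3 treat the case $m=K$, so that $Z_2=Z$. In these steps put $n=N-K\ge1$.

**Step 1: a conditional expectation.** Let $x=\mathcal B+Z$. The matrix $x^+Z=I_K-x^+\mathcal B$ is integrable by (A.1). We claim that, almost surely,

$$
\gamma'E[x^+Z\mid M_x]\,\gamma\ge0\quad\text{for all }\gamma\in\mathbb R^K. \tag{A.2}
$$

It suffices to prove this for each $\gamma$ in a countable dense set of unit vectors. Multiplying $\mathcal B$ and $Z$ on the right by an orthogonal matrix, we may take $\gamma$ to be the first coordinate vector.

Condition on the last $K-1$ columns of $x$, and let $M_-$ be their annihilator. Let $y$ and $\bar y$ be $M_-$ times the first columns of $x$ and $\mathcal B$, respectively. Then $y$ is normal with mean $\bar y$ and identity covariance on a space of dimension $n+1$. Also,

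$$
(x^+Z)_{11}=\frac{y'(y-\bar y)}{y'y},\qquad M_x=M_--\frac{yy'}{y'y}.
$$

Write $y=t\omega$, with $\omega$ in a half of the unit sphere and $t\in\mathbb R$. Then $M_x$ does not depend on $t$. With $u=\bar y'\omega$, the conditional density of $t$ given $\omega$ is proportional to $|t|^ne^{-(t-u)^2/2}$. Furthermore, $(x^+Z)_{11}=(t-u)/t$. The conditional expectation of this entry is therefore a positive multiple of

$$
\int\psi(t)(t-u)e^{-(t-u)^2/2}\,dt=\int\big[\psi(t)-\psi(u)\big](t-u)e^{-(t-u)^2/2}\,dt,
$$

where $\psi(t)=\operatorname{sign}(t)|t|^{n-1}$. The function $\psi$ is nondecreasing, so the integral is nonnegative. Iterated expectations give (A.2).

**Step 2: a monotone path.** Let $G$ be positive definite and let $\mathcal B$ have full column rank. For $\tau\ge0$ put

$$
\mathcal B_\tau=\mathcal Be^{\tau G},\qquad x_\tau=\mathcal B_\tau+Z,\qquad M_\tau=M_{x_\tau},\qquad H_\tau=Z'M_\tau Z .
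$$

Since $M_\tau x_\tau=0$, we also have $H_\tau=\mathcal B_\tau'M_\tau\mathcal B_\tau$. Thus $H_\tau$ is a bounded function of $M_\tau$ alone.

For almost every $Z$, the function $\tau\mapsto\det(x_\tau'x_\tau)$ is analytic and not identically zero. The entries of $M_\tau$ are bounded ratios of analytic functions, so they extend analytically across the isolated zeros of this determinant. Away from these zeros,

$$
\dot M_\tau=-M_\tau\dot x_\tau x_\tau^+-(M_\tau\dot x_\tau x_\tau^+)',\qquad M_\tau\dot x_\tau=M_\tau(x_\tau-Z)G=-M_\tau ZG .
$$

It follows that

$$
\frac{d}{d\tau}\operatorname{tr}(GH_\tau)=2\operatorname{tr}\big(GH_\tau G\,x_\tau^+Z\big).
$$

Let $h$ be bounded and nondecreasing with a bounded continuous derivative. Put

$$
\Psi(\tau)=E\,h(\operatorname{tr}GH_\tau),\qquad \Xi_\tau=h'(\operatorname{tr}GH_\tau)\,GH_\tau G .
$$

The matrix $\Xi_\tau$ is symmetric, positive semidefinite and a function of $M_\tau$. It is bounded uniformly over $\tau$ in compact sets. By (A.1), Fubini's theorem applies and gives

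$$
\Psi(\tau)-\Psi(0)=2\int_0^\tau E\operatorname{tr}\big(\Xi_s\,E[x_s^+Z\mid M_s]\big)\,ds .
$$

By (A.2), the symmetric part of $E[x_s^+Z\mid M_s]$ is positive semidefinite. The integrand is therefore nonnegative, and $\Psi(0)\le\Psi(\tau)$.

**Step 3: the end of the path.** The matrix $x_\tau$ has the same column space as $\mathcal B+Ze^{-\tau G}$. Hence $M_\tau\to M_{\mathcal B}$ as $\tau\to\infty$. Bounded convergence gives

$$
E\,h\big(\operatorname{tr}GZ'M_{\mathcal B+Z}Z\big)\le E\,h\big(\operatorname{tr}GZ'M_{\mathcal B}Z\big)=E\,h\Big(\sum_jg_j\chi^2_{n,j}\Big),
$$

where the $g_j$ are the eigenvalues of $G$. The first and last expressions are continuous in $(\mathcal B,G)$, because $\mathcal B+Z$ has full rank almost surely. The inequality between them thus holds for every $\mathcal B$ and every positive semidefinite $G$. Taking $G=LL'$, and letting $h$ approximate indicators of half lines, proves the case $m=K$.

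**Step 4: the case $m<K$.** Append $K-m$ independent standard normal rows to $Z$, and call the result $\bar Z$. Apply the case just proved to $\bar Z$ and the $(N+K-m)\times K$ matrix

$$
\bar{\mathcal B}_t=\begin{pmatrix}0&\mathcal B\\ tI_{K-m}&0\end{pmatrix}.
$$

The bound has $N-m$ degrees of freedom for every $t$. As $t\to\infty$, the column space of $\bar{\mathcal B}_t+\bar Z$ converges almost surely to the direct sum of the column space of $\mathcal B+Z_2$ and the appended coordinates. Hence

$$
\|M_{\bar{\mathcal B}_t+\bar Z}\bar ZL\|^2\to\|M_{\mathcal B+Z_2}ZL\|^2 .
$$

The stochastic ordering is preserved in the limit. $\square$

### A.3 Intermediate results for Proposition 4.2

The first result shows that risk prices of rank one are least favorable. It is a Schur convexity argument of the type used by Bock et al. (1987).

**Proposition A.1.** *Let $r,n\ge1$ and let $c$ satisfy (5). For any finite set of weights $p_l\ge0$ with $\sum_lp_l\le S^2$,*

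$$
\Pi(p):=\Pr\Big[\chi^2_r\Big(\sum_lp_l\chi^2_{n,l}\Big)>c\Big]\le\pi_{r,n}(c;S).
$$

*Proof.* The function $\Pi$ is symmetric and nondecreasing in the weights. It therefore suffices to show that $(\partial_1-\partial_2)\Pi\ge0$ whenever $p_1\ge p_2>0$ and $\sum_lp_l\le S^2$.

By the Poisson representation of the noncentral chi-squared distribution, $\Pi(p)$ is a mixture of the probabilities $\Pr(\chi^2_{r+2j}>c)$, $j\ge0$. The mixing weights have generating function

$$
\mathcal G(z)=\prod_l[1+p_l(1-z)]^{-n/2}.
$$

This function is analytic on a disc of radius greater than one, which justifies termwise differentiation. We have

$$
(\partial_1-\partial_2)\mathcal G=\tfrac n2(p_1-p_2)(z-1)^2\mathcal G^*,\qquad \mathcal G^*(z)=\prod_l[1+p_l(1-z)]^{-n_l/2}=\sum_jb_jz^j,
$$

where $n_1=n_2=n+2$ and $n_l=n$ otherwise.

Let $\varphi_d$ be the $\chi^2_d$ density at $c$. It satisfies $\Pr(\chi^2_{d+2}>c)-\Pr(\chi^2_d>c)=2\varphi_{d+2}$ and $\varphi_{d+2}=c\varphi_d/d$. Hence

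$$
(\partial_1-\partial_2)\Pi=n(p_1-p_2)\sum_jb_j\varphi_{r+4+2j}\Big(1-\frac{r+2+2j}{c}\Big).
$$

Let $\omega_j$ be probabilities proportional to $b_j\varphi_{r+4+2j}$, and put $\bar\jmath=\sum_jj\omega_j$. It remains to show that $r+2+2\bar\jmath\le c$.

Put $\rho=S^2/(1+S^2)$ and $\gamma_i=\sum_l\frac{n_l}2\big(\frac{p_l}{1+p_l}\big)^i$. Then $\gamma_{i+1}\le\rho\gamma_i$ and $2\gamma_1\le(n+2)S^2$. Logarithmic differentiation of $\mathcal G^*$ gives $jb_j=\sum_{i=1}^j\gamma_ib_{j-i}$. Consequently $(j+1)b_{j+1}\le(\gamma_1+\rho j)b_j$, which is equivalent to

$$
(j+1)(r+4+2j)\,\omega_{j+1}\le c(\gamma_1+\rho j)\,\omega_j .
$$

Summing over $j$ and applying Jensen's inequality yields

$$
\bar\jmath\,(r+2+2\bar\jmath)\le c(\gamma_1+\rho\bar\jmath).
$$

Suppose that $r+2+2\bar\jmath>c$. Then $\bar\jmath\le\gamma_1+\rho\bar\jmath$, so $2\bar\jmath\le(n+2)S^2(1+S^2)$. By (5) this gives $r+2+2\bar\jmath\le c$, a contradiction. $\square$

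The second result replaces each statistic by a Gaussian counterpart along an arbitrary sequence $\vartheta_T\in\mathcal P(S)$. We suppress the index $T$ on the parameters.

Linear transformations of the returns and the factors, with the corresponding changes in $A$, $B$ and $\Upsilon$, leave the statistics and the $s_j$ unchanged. We may therefore assume that $\Sigma_e=I_N$, that $\Sigma_v=I_K$, and that $A$ spans the first $k$ coordinates. Then $\Omega=I_N+\beta\beta'$ is bounded. Also, $\Upsilon-\Upsilon^*\to_p0$ for nonrandom matrices $\Upsilon^*$ whose eigenvalues are bounded and bounded away from zero.

Let $U:N\times q$ and $Z:N\times K$ be independent standard normal matrices, and put $\beta^*=\beta+T^{-1/2}Z$. Let $W^*$ be formed from $(\beta^*,\Upsilon^*)$ in the way that $W$ is formed from $(\hat\beta,\Upsilon)$. Write the restrictions in Proposition 4.2(c) as restrictions on $C'\operatorname{vec}(A'\Lambda B)$, where $C$ has $r$ independent columns. For the statistics in (4), take $C=I_r$. Define

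$$
D^*=(J^{-1}\otimes\Omega^{1/2}W^*)C,\qquad \mathcal T^*=\big\|P_{D^*}\operatorname{vec}(U-\Omega^{-1/2}ZL)\big\|^2 .
$$

**Proposition A.2.** *Along every sequence in $\mathcal P(S)$, versions of $\mathcal T$ and $(U,Z)$ can be defined on one probability space so that $\mathcal T-\mathcal T^*\to_p0$.*

*Proof.* Put $U_T=\sqrt T\,\Omega^{-1/2}(\hat d-\beta\Lambda)BJ$ and $Z_T=\sqrt T(\hat\beta-\beta)$.

The uniform geometric bound on $\Phi^j$ makes all the sample covariance matrices consistent. The martingale central limit theorem then shows that $\sqrt T(\hat\Phi-\Phi)Q^{1/2}$ is asymptotically standard normal. Together with (2), this gives $(U_T,Z_T)\to_d(U,Z)$. By Skorokhod's theorem, we may take this convergence and that of the covariance estimation errors to be almost sure.

At the true $\Theta$ we have $W'f(\Theta)=W'(\hat d-\hat\beta\Lambda)B$. With $D=(\hat J^{-1}\otimes\hat\Omega^{1/2}W)C$, it follows that

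$$
\mathcal T=\big\|P_D\operatorname{vec}\big(\sqrt T\,\hat\Omega^{-1/2}(\hat d-\hat\beta\Lambda)B\hat J\big)\big\|^2 .
$$

Since $\|L\|\le S$, the matrix inside the vec operator equals $U-\Omega^{-1/2}ZL+o_p(1)$, and it is $O_p(1)$.

It remains to show that $W=(I_N+o_p(1))W^*$. This gives $D=(I+o_p(1))D^*$, and hence $P_D-P_{D^*}\to_p0$.

We have $\hat\beta=F\beta^*$, where $F=I_N+(Z_T-Z)(\sqrt T\beta^*)^+$. By (A.1), $F\to_pI_N$. For LFAR, the choice of basis is irrelevant, and we may take $W=(F')^{-1}W^*$.

For the Wald statistic, let $O$ be an orthonormal basis for the columns of $\beta^*$. Substituting $A=\beta^{*\prime}W^*$ gives

$$
W=\Upsilon FO(O'F'\Upsilon FO)^{-1}O'\,W^*,\qquad W^*=\Upsilon^*O(O'\Upsilon^*O)^{-1}O'\,W^* .
$$

The two matrices that multiply $W^*$ differ by $o_p(1)$. $\square$

### A.4 Proof of Proposition 4.2 and Corollary 4.1

**Upper bounds.** Let $x=\sqrt T\beta+Z=(x_1,x_2)$, where $x_2$ contains the last $K-k$ columns. The matrix $D^*$ depends on $Z$ but not on $U$. Given $Z$, therefore, $\mathcal T^*\sim\chi^2_r(\nu)$, where

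$$
\nu\le\big\|(W^{*\prime}\Omega W^*)^{-1/2}W^{*\prime}ZL\big\|^2\le\|P_{W^*}ZL\|^2\le\|M_{x_2}ZL\|^2 . \tag{A.3}
$$

The first inequality is an equality when $C=I_r$, and a general $C$ projects on a subspace. The second holds because $\Omega-I_N$ is positive semidefinite. The third holds because $W^{*\prime}x_2=0$.

Proposition 4.1 with $m=K-k$ gives $\nu\prec\sum_js_j^2\chi^2_{n,j}$. The noncentral chi-squared distribution increases stochastically with its noncentrality. Hence, for every $T$,

$$
\mathcal T^*\prec\chi^2_r\Big(\sum_js_j^2\chi^2_{n,j}\Big).
$$

The tail probability of the right-hand side is jointly continuous in $c$ and $(s_j)$, and $(s_j)$ ranges over a compact set. Proposition A.2 holds along every sequence, so part (a) follows.

The upper bound in (b) follows from monotonicity in $s_1$ if $q=1$, and from Proposition A.1 otherwise. The argument allows any $C$, so it also proves (c).

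**Attainment.** Take $\Sigma_e=I_N$, $\Sigma_v=I_K$ and $\Phi=0$, so that $Q=I_K$ and $\Upsilon^*=I_N$. Let $\Lambda=Sgh'$, where $g$ and $h$ are unit vectors and $h$ lies in the column space of $B$. Then $\mathrm{SR}=S$.

In each sequence below $\beta\to0$, so $\Omega\to I_N$ and

$$
\nu=S^2\|P_{W^*}Zg\|^2+o_p(1).
$$

It suffices to show that $\|P_{W^*}Zg\|^2\to_d\chi^2_n$.

*LFAR.* Let $\beta=T^{-1/4}\beta_0$, with $\beta_0$ of full column rank and $\|\beta_0\|\le1$. Then $P_{W^*}=M_{x_2}$ converges to a nonrandom projection of rank $n$. Any $g$ will do. If $k<K$, choosing $g$ orthogonal to $A$ gives $A'\Lambda B=0$.

*Wald.* Here $W^*$ has the same column space as $M_{x_2}x_1$. Let $\beta=0$ and let $g$ be the first coordinate vector. Then $P_{W^*}Zg=M_{x_2}Zg$, and $Zg$ is independent of $x_2$. Its squared length is exactly $\chi^2_n$.

*Wald with $k<K$ and $A'\Lambda B=0$.* Let $g$ be the last coordinate vector. Fix a unit vector $\iota\in\mathbb R^N$ and put $\tau=T^{1/8}$. Let $\sqrt T\beta$ have first column $\tau^2\iota$, last column $\tau\iota$, and zeros elsewhere.

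Write $z_1$ and $z_K$ for the first and last columns of $Z$. Since $M_{x_2}(\tau\iota+z_K)=0$, the first column of $M_{x_2}x_1$ is $M_{x_2}(z_1-\tau z_K)$. Hence $M_{x_2}z_K$ lies within $\|z_1\|/\tau$ of the column space of $W^*$. Using $P_{W^*}=P_{W^*}M_{x_2}$, we obtain

$$
\|P_{W^*}z_K\|^2=\|M_{x_2}z_K\|^2+o_p(1).
$$

The matrix $M_{x_2}$ converges to the annihilator of $\iota$ and the other $K-k-1$ columns of $x_2$. This limit has rank $n$ and is independent of $z_K$. The limit of $\|P_{W^*}z_K\|^2$ is therefore $\chi^2_n$, which completes the proof of (b).

**Corollary 4.1.** For LFAR, $r=nq$. Let $\zeta_j$ and $\zeta_j^*$ be independent standard normal $n$-vectors. The bounding variable in Proposition 4.2(a) is distributed as $\sum_j\|\zeta_j+s_j\zeta_j^*\|^2$, and hence as

$$
\sum_j(1+s_j^2)\chi^2_{n,j}\prec(1+S^2)\chi^2_{nq}.
$$

This proves part (a).

For part (b), put $n=N-K+1$, $y=nS^2$ and $c=1.96^2(1+y)$. Write $S^2\chi^2_n$ as a sum of $n$ independent $\chi^2_1$ variables with total weight $y$. Apply Proposition A.1 with $(r,n,S^2)$ replaced by $(1,1,y)$. Condition (5) becomes $c\ge3+3y(1+y)$, which holds for $0\le y\le2/3$. Hence

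$$
\pi_{1,n}(c;S)\le\Pr\big[\chi^2_1(y\chi^2_1)>c\big]=\Pr\big[(1+y)\chi^2_1>c\big]\le0.05 .\qquad\square
$$

### A.5 Proof of Proposition 5.1

(a) The Wald set with critical value $c$ has squared diameter

$$
4c\,T^{-1}(W'\hat\Omega W)\,\lambda_{\max}(B'\hat Q^{-1}B).
$$

The matrices $\hat\Omega$, $\hat Q^{-1}$, $\Upsilon$ and $\Upsilon^{-1}$ are uniformly $O_p(1)$. Also, $W'\Upsilon^{-1}W=a'(\hat\beta'\Upsilon\hat\beta)^{-1}a$. The squared diameter is therefore $O_p(1)\,a'(x'x)^{-1}a$, where now $x=\sqrt T\hat\beta$.

By (2) and (A.1), $\|x^+\|$ and $\|x-\sqrt T\beta\|$ are uniformly $O_p(1)$. For every vector $g$,

$$
\|g\|\le\|x^+\|\,\|xg\|,\qquad \sqrt T\|\beta g\|\le\|xg\|+\|x-\sqrt T\beta\|\,\|g\| .
$$

Thus $T\beta'\beta+I_K\le O_p(1)\,x'x$ in the positive semidefinite order. It follows that $a'(x'x)^{-1}a=O_p(\ell_T(\beta)^2)$.

The Wald portfolio lies in the span of the LFAR portfolios, so the LFAR statistic is at least as large as the Wald statistic. The LFAR set is thus contained in the Wald set with the same critical value.

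(b) Put $g=(T\beta'\beta+I_K)^{-1}a/\ell_T(\beta)$. Then

$$
a'g=\ell_T(\beta),\qquad T\|\beta g\|^2+\|g\|^2=1 .
$$

Let $h$ be a fixed unit vector with $B'h\ne0$. For $\eta>0$, define $\vartheta'$ by replacing $\Lambda$ with $\Lambda+\eta gh'$ and $\kappa$ with $\kappa-\eta\beta gh'EX_t$.

Let $C_1$ and $C_2$ denote constants that depend only on $\bar C$, $\bar\rho$ and the dimensions. By the triangle inequality, SR at $\vartheta'$ is at most $S'+C_1\eta$. Hence $\vartheta'\in\mathcal P(S)$ for small $\eta$.

The factors have the same distribution at $\vartheta$ and $\vartheta'$. The Kullback–Leibler divergence between the two distributions of the data is

$$
\tfrac12T\eta^2\,(g'\beta'\Sigma_e^{-1}\beta g)\,(h'Qh)\le C_2\eta^2 .
$$

By Pinsker's inequality, their total variation distance is at most $\varepsilon$ for small $\eta$. The choice of $\eta$ does not depend on $T$ or $\vartheta$.

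The usual two point argument now applies. With probability at least $1-2\alpha-\varepsilon$ under $\vartheta$, the confidence set contains the values of $a'\Lambda B$ at both $\vartheta$ and $\vartheta'$. These values are $\eta\|B'h\|\,\ell_T(\beta)$ apart, so we may take $\delta=\eta\|B'h\|$. $\square$

### A.6 Proof of Proposition 6.1

Condition on the factors. Statement (2) uses only Assumption 2.1(a). It shows that

$$
U=\sqrt T\,\Sigma_e^{-1/2}(\hat d-\beta\tilde\Lambda)B\hat J,\qquad Z=\sqrt T\,\Sigma_e^{-1/2}(\hat\beta-\beta)\hat\Sigma_v^{1/2}
$$

are standard normal matrices, and that $U$, $Z$ and $\hat\Sigma_e$ are independent. The vector $V=\Sigma_e^{1/2}w$ is a function of $Z$. Since $w'\hat\beta=a'$,

$$
\sqrt T\,a'(\hat\Lambda-\tilde\Lambda)B\hat J=V'(U-Z\tilde L).
$$

Given $Z$, the variable $Tw'\hat\Sigma_ew/\|V\|^2$ is $\chi^2_{T_0}$ and independent of $U$. The ratio in the proposition is therefore distributed as $\chi^2_q(\nu)/\chi^2_{T_0}$, with $\nu=\|P_VZ\tilde L\|^2$ and an independent denominator.

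Let $O_2$ be an orthonormal basis for the orthogonal complement of $\hat\Sigma_v^{1/2}a$. Put

$$
x_2=\sqrt T\,\Sigma_e^{-1/2}\hat\beta\hat\Sigma_v^{1/2}O_2 .
$$

Then $V'x_2=0$, and $x_2$ is a constant matrix plus $ZO_2$. Hence $\nu\le\|M_{x_2}Z\tilde L\|^2$. After an orthogonal rotation of the columns of $Z$, Proposition 4.1 with $m=K-1$ gives

$$
\nu\prec\sum_j\tilde s_j^2\chi^2_{N-K+1,\,j}.
$$

Monotonicity in the noncentrality completes the proof. $\square$
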